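\documentclass{llncs}
\usepackage{amsmath,amssymb,times,paralist,fullpage}

\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ka}{\mathcal{K}^{\mathsf a}}
\newcommand{\whw}{\widehat{w}}
\newcommand{\ov}{\overline}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\fair}{\preceq_{\mathsf{fair}}}
\newcommand{\aud}{\preceq_{\mathsf{aud}}}
\newcommand{\ex}{\preceq_{\exists}}
\newcommand{\ec}{\mathsf{c}}
\newcommand{\eo}{\mathsf{o}}
\newcommand{\eh}{\mathsf{h}}
\newcommand{\cancel}{\mathit{cancel}}
\newcommand{\go}{\mathit{go}}
\newcommand{\hold}{\mathit{hold}}
\newcommand{\sink}{\mathit{sink}}

\begin{document}
\title{Subsuming Fair Simulation in Polynomial Time:\\
Streett Implementations and B\"uchi Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
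\maketitle

\begin{abstract}
Fair simulation is a standard way to prove that an implementation with liveness
assumptions refines its specification. It takes polynomial time for B\"uchi
constraints, but it becomes NP-complete when the implementation has strong
fairness (Streett) constraints. We show that every refinement it proves in this
case can nevertheless be proved in polynomial time. Our results are as follows.
(1)~For a transition system with $k$ Streett pairs and a possibly alternating
B\"uchi specification, each with at most $n$ states and $m$ transitions, we compute
in $O(k\cdot n^3\cdot m)$ time a relation that contains fair simulation and is still
sound for refinement. Between transition systems it implies fair trace containment
and preserves fair $\forall$CTL$^*$.
(2)~For Streett implementations and parity, Rabin, Streett or Emerson--Lei
specifications, the easiest relation between fair simulation and fair trace
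containment is polynomial-time equivalent to solving games with the condition of
the specification alone.
(3)~For fairness given by conjunctions of constraints from fixed finite sets of
Boolean types, we determine exactly when such a relation is computable in
polynomial time, assuming $\mathrm{P}\neq\mathrm{NP}$.
\end{abstract}

\section{Introduction}

\noindent{\bf Refinement and fair simulation.}
An implementation refines a specification if it shows no behavior that the
specification forbids. For systems with fairness constraints, the linear-time form
of this requirement is containment of fair traces. A branching-time form is the
\emph{existential simulation} of Grumberg and Long~\cite{GL94}, which preserves
fair $\forall$CTL$^*$. Both are PSPACE-complete~\cite{KV98}. \emph{Fair
simulation}~\cite{HKR02} is a sufficient condition for both, defined by a game in
which the specification answers each step of the implementation as it is made.
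For B\"uchi constraints it can be computed in time $O(n^3\cdot m)$ on systems with
$n$ states and $m$ transitions~\cite{EWS05,CCK12}. Chatterjee, Chaubal and
Kamath~\cite{CCK12} also combined it with alternating simulation~\cite{AHKV98},
and obtained \emph{fair alternating simulation} for systems with two agents.

\smallskip\noindent{\bf Strong fairness.}
Many implementations are correct only under assumptions of the form ``what is
requested infinitely often is granted infinitely often''. Semaphores and lossy
channels are typical examples. A list of $k$ such assumptions is a strong fairness,
or Streett, constraint. Fair simulation of a Streett implementation by a B\"uchi
specification is a Rabin game, and the best bounds in terms of $k$ for such games
contain a factor $k!$~\cite{MST24,HJP26}. Kesten, Piterman and Pnueli~\cite{KPP05}
instead remove strong fairness before checking simulation, which can enlarge the
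system exponentially~\cite{SV89}. No polynomial algorithm should be expected,
because the problem is NP-complete (see~\cite{Pra24} and
Proposition~\ref{prop:exact}).

\smallskip\noindent{\bf Refinement tests.}
When fair simulation is used to prove refinement, it need not be computed exactly.
Call a decision procedure a \emph{refinement test} if it accepts whenever fair
simulation holds, and accepts only if fair trace containment holds. A refinement
test is sound, and it proves every containment that fair simulation proves. We ask
for which fairness constraints there is an efficient refinement test. The hardness
of the two bounding relations does not answer this question.

\smallskip\noindent{\bf Our contributions.}
Throughout, systems are finite and given explicitly, and the implementation is a
transition system, that is, it has a single agent.
\begin{compactenum}
\item \emph{Strong fairness in polynomial time.}
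We define \emph{audited simulation} for Streett implementations, and prove that it
lies between fair simulation and existential simulation. For B\"uchi
specifications, which may be alternating, we compute it in time
$O(k\cdot n^3\cdot m)$ (Theorem~\ref{thm:main}). The dependence on the number of
strong fairness assumptions thus drops from factorial to linear, and the dependence
on $n$ and $m$ is that of~\cite{EWS05,CCK12} for one B\"uchi constraint.

\item \emph{Matching bounds for other specifications.}
For parity, Rabin, Streett and Emerson--Lei specifications, no refinement test is
easier than audited simulation, up to polynomial-time reductions
(Theorems~\ref{thm:main} and~\ref{thm:lower}, and Table~\ref{tab}). The lower bounds
hold for implementations without any fairness constraint. In each case the
complexity class is therefore determined by the specification alone.

\item \emph{A dichotomy.}
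Suppose that fairness is a conjunction of constraints drawn from fixed finite sets
of Boolean types, and that $\mathrm{P}\ne\mathrm{NP}$. Then a polynomial-time
refinement test exists exactly when the types of the implementation reduce to
Streett pairs and those of the specification reduce to B\"uchi and co-B\"uchi
constraints (Theorem~\ref{thm:dich}). We also classify fair simulation itself. The
two classifications differ precisely in strong fairness of the implementation.
\end{compactenum}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Specification & Audited simulation & Every refinement test\\
 & (Streett implementation) & (no implementation fairness)\\
\hline\hline
B\"uchi & $O(k\cdot n^3\cdot m)$ & \\
Conjunction of B\"uchi and co-B\"uchi\ & polynomial time & \\
Parity & reduces to parity games & as hard as parity games\\
Rabin & in NP & NP-hard\\
Streett & in coNP & coNP-hard\\
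Emerson--Lei & in PSPACE & PSPACE-hard\\
\hline
\end{tabular}
\smallskip
\caption{The complexity of refinement tests.}\label{tab}
\end{table}

The algorithm trades strong fairness for a second agent, an auditor who watches one
request at a time, and then applies fair alternating simulation. The auditing
construction is a variant of the translation of Hahn et al.~\cite{HPSSTW22} from
deterministic Streett automata to alternating B\"uchi automata, which they use to
control Markov decision processes. Our contribution is its use on the
implementation side of a simulation game. There the auditor is played by the
simulating player, who can catch every unfair run without knowing the future. Her
strategy uses the classical index appearance record~\cite{Saf92}, but the algorithm
never has to construct it. We also let audits be cancelled repeatedly, which gives
soundness for branching time. The closest earlier result that we know is due to
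Prakash~\cite{Pra24}, who decides containment of a parity automaton in a
history-deterministic one through a parity game, avoiding an NP-hard simulation
check. Our lower bounds adapt an idea of Sawa and Jan\v{c}ar~\cite{SJ05}, who proved
P-hardness of all relations between bisimilarity and trace containment.

\section{Definitions}

This section fixes the systems, the refinement relations and the games that we use,
and recalls the known results on games.

\begin{definition}[Transition systems]
A \emph{transition system (TS)} $K=\tup{\Sigma,W,\whw,R,L}$ has finite sets $\Sigma$
of labels and $W$ of states, an initial state $\whw$, a relation
$R\subseteq W\times W$ in which every state has a successor, and a labeling
$L:W\to\Sigma$. An \emph{alternating transition system (ATS)} has, in place of $R$,
finite non-empty sets $P_1(w)$ and $P_2(w)$ of actions for Agents~1 and~2 at each
state $w$, and a successor $\delta(w,a,b)$ for all $a\in P_1(w)$ and $b\in P_2(w)$.
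Its number of transitions is $\sum_w|P_1(w)|\cdot|P_2(w)|$.
\end{definition}

We regard a TS as an ATS in which Agent~1 picks the successor and Agent~2 has one
action. A \emph{$w$-run} is an infinite sequence $\ov w=w_0,w_1,\ldots$ of states
with $w_0=w$ that follows transitions. The set $\Inf(\ov w)$ consists of the states
that occur in it infinitely often.

\smallskip\noindent{\em Fairness constraints.}
A fairness constraint declares a run fair or unfair according to $\Inf(\ov w)$.
\begin{compactitem}
\item A \emph{Streett} constraint is a list of pairs $(Q_i,G_i)$ of sets of states,
the \emph{requests} and \emph{grants}. A run is fair if, for all $i$, it visits $G_i$
infinitely often whenever it visits $Q_i$ infinitely often.
\item The pair $(W,F)$ is a \emph{B\"uchi} constraint and the pair $(F,\emptyset)$ is
a \emph{co-B\"uchi} constraint. A Streett constraint is \emph{weak} if each of its
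pairs has one of these two forms.
\item A \emph{Rabin} constraint is the negation of a Streett constraint.
\item A \emph{parity} constraint assigns a priority in $\set{0,\ldots,d}$ to each
state. A run is fair if the least priority in $\Inf(\ov w)$ is even.
\item An \emph{Emerson--Lei} constraint is a Boolean formula over atoms
$\Inf(\ov w)\cap F\neq\emptyset$.
\end{compactitem}
A \emph{fair} TS or ATS $\K$ is a system together with a fairness constraint. For a
fair TS, $\Tr(\K)$ is the set of label sequences of fair $\whw$-runs. We write $\K$ for
the implementation and $\K'$ for the specification, and put primes on the components
of $\K'$. They have $n$ and $n'$ states, and $m$ and $m'$ transitions.

\begin{definition}[Fair alternating simulation]\label{def:fair}
The \emph{simulation game} of fair ATSs $\K$ and $\K'$ is played in rounds. In a round
at $(w,w')$, player~1 picks $a\in P_1(w)$, player~2 picks $a'\in P_1'(w')$, player~1
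picks $b'\in P_2'(w')$, and player~2 picks $b\in P_2(w)$, in this order and with full
information. The next round is at $(\delta(w,a,b),\delta'(w',a',b'))$. Player~2 wins
if the resulting run of $\K$ is unfair, or if the run of $\K'$ is fair and has the same
labels. We write $w\fair w'$ if $L(w)=L'(w')$ and player~2 has a winning strategy
from $(w,w')$.
\end{definition}

For B\"uchi constraints this is the relation of~\cite{CCK12}, and for TSs it is fair
simulation~\cite{HKR02}. Fairness does not depend on finite prefixes. Hence a winning
strategy of player~2 keeps the play in $\fair$ for as long as all labels have matched.

\begin{definition}[Existential simulation]
Let $\K$ be a fair TS and $\K'$ a fair ATS. A relation $S\subseteq W\times W'$ is an
\emph{existential simulation} if the following hold for all $(w,w')\in S$:
\begin{compactenum}
\item $L(w)=L'(w')$.
\item For every fair $w$-run $w_0,w_1,\ldots$ of $\K$, Agent~1 has a strategy in $\K'$
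from $w'$ all of whose outcomes $w_0',w_1',\ldots$ are fair and satisfy
$(w_t,w_t')\in S$ for all $t$.
\end{compactenum}
The largest existential simulation is denoted by $\ex$.
\end{definition}

If $\K'$ is a TS, the strategy is just a run and $\ex$ is the relation
of~\cite{GL94}. In that case $\whw\ex\whw'$ implies $\Tr(\K)\subseteq\Tr(\K')$, and
every fair $\forall$CTL$^*$ formula that holds in $\K'$ holds in $\K$.

\begin{definition}[Refinement test]
A \emph{refinement test} for a class of pairs $(\K,\K')$ of fair TSs is a subset of
the class that contains every pair with $\whw\fair\whw'$, and contains only pairs with
$\Tr(\K)\subseteq\Tr(\K')$.
\end{definition}

The complexity of a test is that of its membership problem. Hardness refers to
polynomial-time many-one reductions.

\smallskip\noindent{\bf Two-player game graphs.}
A game graph $H=((V,E),(V_1,V_2))$ is a finite directed graph whose vertices are
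divided between two players, and in which each vertex $v$ has a non-empty set
$\Out(v)$ of successors. The owner of the current vertex picks the next one, and this
produces an infinite play. Objectives are given in the same way as fairness
constraints. A strategy is \emph{memoryless} if it depends only on the current vertex.

\begin{theorem}[Determinacy and complexity]\label{thm:games}
\begin{compactenum}
\item Games with the above objectives are determined. A player who wins with a Rabin
or parity objective has a memoryless winning strategy~\cite{EJ88,Zie98}.
\item Deciding whether a given player wins is NP-complete if that player has a Rabin
objective, coNP-complete for a Streett objective~\cite{EJ88}, and PSPACE-complete for
an Emerson--Lei objective~\cite{HD05}. Under the Exponential Time Hypothesis (ETH),
Rabin games with $k$ pairs cannot be solved in time
$2^{o(k\log k)}\cdot|V|^{O(1)}$~\cite{CPPST24}.
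\item Parity games can be solved in quasi-polynomial time~\cite{CJKLS17}, and in
polynomial time for a fixed number of priorities. If the priorities are $0,1,2$ and
$n_1$ vertices have priority~$1$, the winning sets can be computed in time
$O((n_1+1)\cdot|E|)$~\cite{Jur00,EWS05}.
\end{compactenum}
\end{theorem}

\section{Audited Simulation}\label{sec:aud}

We now define audited simulation, place it between $\fair$ and $\ex$, and compute it
through a game. In this section $\K$ is a TS with Streett pairs
$(Q_1,G_1),\ldots,(Q_k,G_k)$, where $k\ge1$, and $\K'$ is any fair ATS. We add the pair
$Q_0=G_0=W$, which every run satisfies.

\smallskip\noindent{\bf The audited system.}
We turn $\K$ into a fair ATS $\Ka$. Agent~1 chooses a run of $\K$. When the run makes a
request, Agent~2 may \emph{open} an audit of that pair, abandoning the previous audit.
She may \emph{hold} an audit for as long as its pair is not granted. Agent~1 may
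\emph{cancel} the current audit, but only finitely often.

Formally, the states of $\Ka$ are the triples $(w,j,e)$ with $w\in W$, an \emph{index}
$j\in\set{0,\ldots,k}$ and an \emph{event} $e\in\set{\ec,\eo,\eh}$. Such a state has
label $L(w)$. The actions of Agent~1 are the pairs $(u,x)$ with $(w,u)\in R$ and
$x\in\set{\cancel,\go}$. The actions of Agent~2 are $b\in\set{0,\ldots,k,\hold}$. The
successor is
\[
\begin{cases}
(u,0,\ec) & \text{if } x=\cancel,\\
(u,i,\eo) & \text{if } x=\go,\ b=i \text{ and } u\in Q_i,\\
(u,j,\eh) & \text{if } x=\go,\ b=\hold \text{ and } u\notin G_j,\\
(u,0,\eo) & \text{otherwise.}
\end{cases}
\]
A run of $\Ka$ is fair if it has finitely many events $\ec$ and infinitely many events
$\eo$. Its \emph{projection} is the run of $\K$ formed by its first components.

\begin{definition}[Audited simulation]
For $w\in W$ and $w'\in W'$ we write $w\aud w'$ if $(w,0,\ec)\fair w'$ holds between
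$\Ka$ and $\K'$.
\end{definition}

The next two lemmas describe an asymmetry between the agents. Agent~1 can pass the
audit on a fair run if he knows the run in advance. Agent~2 can make the audit fail on
every unfair run with no such knowledge.

\begin{lemma}\label{lem:pass}
For every fair run $\ov w=w_0,w_1,\ldots$ of $\K$ there is $t\geq0$ with the following
property. Every run of $\Ka$ from $(w_0,0,\ec)$ that has projection $\ov w$, and has
event $\ec$ exactly at positions $0,\ldots,t$, is fair.
\end{lemma}
\begin{proof}
Choose $t$ such that $w_s\in\Inf(\ov w)$ for all $s>t$. The index at position $t$ is
$0$, which cannot be held because $G_0=W$. So the event at position $t+1$ is $\eo$.
Suppose that there is a last position $s>t$ with event $\eo$, and let $j$ be its index.
Then $w_s\in Q_j\cap\Inf(\ov w)$. All later events are $\eh$, so no later state is in
$G_j$. This contradicts the fairness of $\ov w$.
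\qed
\end{proof}

\begin{lemma}\label{lem:catch}
Agent~2 has a strategy $\xi$ in $\Ka$, depending only on the history and on the current
action of Agent~1, such that every fair run consistent with $\xi$ has a fair
projection.
\end{lemma}
\begin{proof}
Suppose that the projection so far is $w_0,\ldots,w_{t-1}$, the current index is $j$,
and Agent~1 moves to $w_t$. Let $g_i(t)$ be the last $s\le t$ with $w_s\in G_i$, or $-1$
if there is none. Let $\le_t$ order the indices $i$ lexicographically by $(g_i(t),i)$,
so that the pairs granted least recently come first. Let $i_t$ be the $\le_t$-least
index with $w_t\in Q_{i_t}$. It exists because $Q_0=W$. The strategy $\xi$ plays $\hold$
if $w_t\notin G_j$ and $j\le_t i_t$, and it plays $i_t$ otherwise.

Consider a run consistent with $\xi$ that has finitely many events $\ec$ and an unfair
projection $\ov w$. We show that it has finitely many events $\eo$. Let
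$B=\set{i\mid G_i\cap\Inf(\ov w)=\emptyset}$. For $i\in B$ the value $g_i(t)$ is
eventually constant, and for $i\notin B$ it tends to infinity. Hence there is $t_0$ such
that, for all $t>t_0$:
\begin{compactitem}
\item $w_t\in\Inf(\ov w)$, and the event at position $t$ is not $\ec$;
\item $B$ is an initial segment of $\le_t$, and its order does not depend on $t$.
\end{compactitem}
Since $\ov w$ is unfair, some $i\in B$ has $Q_i\cap\Inf(\ov w)\ne\emptyset$. Let $i^*$ be
the least one, and let $D\subseteq B$ consist of $i^*$ and the indices before it. For
$t>t_0$ we have $i^*\le_t i_t$, and $w_t\notin G_j$ for all $j\in D$. So an index in $D$
that occurs after position $t_0$ is held forever.

Now take $t>t_0$ with $w_t\in Q_{i^*}$. Then $i_t=i^*$, so $\xi$ either opens $i^*$ or
holds an index $j\le_t i^*$. In both cases the index at position $t$ is in $D$, and all
later events are $\eh$.
\qed
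\end{proof}

Because Agent~1 may cancel at any time, the state of the audit does not affect the
winner.

\begin{lemma}\label{lem:mode}
If $(w,j,e)\fair w'$ for some $j$ and $e$, then $w\aud w'$.
\end{lemma}
\begin{proof}
Let $\sigma$ be winning for player~2 from $((w,j,e),w')$. Suppose that player~1 starts
with the action $(u,x)$ from $((w,0,\ec),w')$. Player~2 answers in $\K'$ as $\sigma$
answers $(u,\cancel)$, and she plays the action $0$ in $\Ka$. The state reached in $\Ka$
is $(u,0,\ec)$ or $(u,0,\eo)$, while in the play that she imagines it is $(u,0,\ec)$.
These states have the same transitions, so she can follow $\sigma$ from then on. The
real and the imagined play have the same labels and the same run of $\K'$, and their
runs of $\Ka$ differ in at most two positions. So she wins the real play.
\qed
\end{proof}

\begin{proposition}\label{prop:sandwich}
We have ${\fair}\subseteq{\aud}\subseteq{\ex}$ between $\K$ and $\K'$. If the constraint
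of $\K$ is weak, then ${\fair}={\aud}$.
\end{proposition}
\begin{proof}
We treat the two inclusions and then the weak case.
\begin{enumerate}
\item \emph{(First inclusion: ${\fair}\subseteq{\aud}$).}
Let $\sigma$ be winning for player~2 from $(w,w')$ in the game of $\K$ and $\K'$. In the
game of $\Ka$ and $\K'$ she chooses her actions in $\K'$ by applying $\sigma$ to the
projected play, and her actions in $\Ka$ by $\xi$. If the run of $\Ka$ is fair, then its
projection is fair by Lemma~\ref{lem:catch}. Since $\sigma$ is winning, the run of $\K'$
is then fair and has the same labels.

\item \emph{(Second inclusion: ${\aud}\subseteq{\ex}$).}
We show that $\aud$ is an existential simulation. Let $w\aud w'$ with winning strategy
$\sigma$, and let $\ov w$ be a fair $w$-run. Fix the actions of player~1 in $\Ka$ so that
he follows $\ov w$ and cancels as in Lemma~\ref{lem:pass}. His only remaining choices are
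the actions of Agent~2 in $\K'$, so $\sigma$ induces a strategy of Agent~1 in $\K'$.
Consider any outcome $w_0',w_1',\ldots$ of this strategy. The accompanying run of $\Ka$
is fair by Lemma~\ref{lem:pass}. Hence the outcome is fair and has the labels of
$\ov w$. As all labels match and $\sigma$ is winning, the play stays in $\fair$.
Lemma~\ref{lem:mode} gives $w_t\aud w_t'$ for all $t$.

\item \emph{(Weak constraints: ${\aud}\subseteq{\fair}$).}
Let $Z$ be the union of the sets $Q_i$ with $G_i=\emptyset$. In the game of $\K$ and
$\K'$, player~2 follows her winning strategy for $\Ka$ and $\K'$, and imagines that
player~1 cancels exactly when he moves to a state in $Z$. Suppose that the run of $\K$
is fair. Then there are finitely many cancellations. An index $i$ with $G_i=\emptyset$
is never opened. Every other index has $Q_i=W$, so it is granted infinitely often and
cannot be held forever. Thus the imagined run of $\Ka$ is fair, and the run of $\K'$ is
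fair and has the same labels.
\qed
\end{enumerate}
\end{proof}

\smallskip\noindent{\bf Game construction.}
We first find the states of $\K$ from which there is no fair run. The standard
algorithm~\cite{EL87} does this in time $O(n\cdot(m+k\cdot n))$. Once a play is at such
a state, player~2 wins by following $\xi$. So these states are related by $\aud$ to all
states with the same label, and deleting them does not change $\aud$ on the other
states. From now on we assume that every state of $\K$ has a fair run.

We build a game graph $H$ in which each round of the simulation game of $\Ka$ and $\K'$
is split into steps. Below, $w,u\in W$ and $w',u'\in W'$, the indices $i,j$ range over
$\set{0,\ldots,k}$, and $y$ ranges over $\set{0,\ldots,k,\bot}$. The value $\bot$
records a cancellation.
\begin{itemize}
\item \emph{Player~1 vertices:} $\tup{w,w',j}$ with $L(w)=L'(w')$;
$\tup{u,w',a',y}$ with $a'\in P_1'(w')$; and a vertex $\sink$.
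\item \emph{Player~2 vertices:} $\tup{u,w',y,\#}$; and $\tup{u,u',y,\$}$ and
$\tup{u,u'}$ with $L(u)=L'(u')$.
\item \emph{Edges:} a loop at $\sink$, and
\[
\begin{array}{lrcll}
E_1: & \tup{w,w',j} &\to& \tup{u,w',y,\#} & \text{for }(w,u)\in R,\ y\in\set{j,\bot},\\
E_2: & \tup{u,w',y,\#} &\to& \tup{u,w',a',y} & \text{for } a'\in P_1'(w'),\\
E_3: & \tup{u,w',a',y} &\to& \tup{u,\delta'(w',a',b'),y,\$}\quad & \text{for } b'\in P_2'(w'),\\
E_4: & \tup{u,u',\bot,\$} &\to& \tup{u,u',0}, &\\
E_5: & \tup{u,u',j,\$} &\to& \tup{u,u',j} & \text{if } u\notin G_j,\\
E_6: & \tup{u,u',j,\$} &\to& \tup{u,u'}, &\\
E_7: & \tup{u,u'} &\to& \tup{u,u',i} & \text{if } u\in Q_i.
\end{array}
\]
An edge of $E_3$ leads to $\sink$ instead if $L(u)\neq L'(\delta'(w',a',b'))$.
\end{itemize}
The edges of $E_4$ cancel an audit, those of $E_5$ hold it, and those of $E_6$ and $E_7$
open one. Let $C$ be the set of vertices $\tup{u,u',\bot,\$}$, and let $N$ be the set of
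vertices $\tup{u,u'}$, where new audits begin. The objective $\Phi$ of player~2 is to
avoid $\sink$ and to achieve at least one of the following:
(i)~$C$ is visited infinitely often;
(ii)~$N$ is visited finitely often;
(iii)~the states $w'$ in the successive vertices $\tup{w,w',j}$ form a fair run of $\K'$.

\begin{proposition}\label{prop:game}
We have $w\aud w'$ iff $L(w)=L'(w')$ and player~2 wins $\Phi$ from $\tup{w,w',0}$.
\end{proposition}
\begin{proof}
The plays of $H$ that avoid $\sink$ correspond to the plays of the simulation game of
$\Ka$ and $\K'$ in which all labels match. Corresponding plays have the same winner,
because the run of $\Ka$ is unfair iff (i) or (ii) holds. So a winning strategy of
player~2 in $H$ yields one in the simulation game.

For the converse it suffices to show that a winning strategy in the simulation game
never allows a mismatch. After a mismatch, player~1 could cancel once and then follow a
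fair run of $\K$ as in Lemma~\ref{lem:pass}. The run of $\Ka$ would be fair, and he
would win.
\qed
\end{proof}

\begin{lemma}\label{lem:size}
The graph $H$ has $O(k\cdot(m\cdot n'+n\cdot m'))$ vertices and edges, and it can be
built within the same time bound. Moreover $|N|\le n\cdot n'$.
\end{lemma}
\begin{proof}
We have $|E_1|\le2(k+1)\cdot m\cdot n'$ and $|E_2|,|E_3|\le(k+2)\cdot n\cdot m'$. Each of
$E_4,\ldots,E_7$ has at most $(k+1)\cdot n\cdot n'$ edges, and $n\le m$. Every vertex has
an outgoing edge. With membership tables for the sets $Q_i$ and $G_i$, each candidate
edge is examined in constant time. The bound on $N$ is immediate.
\qed
\end{proof}

Suppose now that $\K'$ has the B\"uchi set $F'$. Give priority~$0$ to $C$ and to the
vertices $\tup{w,w',j}$ with $w'\in F'$, priority~$1$ to $N\cup\set{\sink}$, and
priority~$2$ to all other vertices. Then $\Phi$ is the resulting parity objective. The
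vertices of $N$ carry no index, so at most $n\cdot n'+1$ vertices have priority~$1$,
whatever the value of $k$. Propositions~\ref{prop:sandwich} and~\ref{prop:game},
Lemma~\ref{lem:size} and Theorem~\ref{thm:games} now give the inclusions and item~1 of
the following theorem. The other items use the same graph and are proved in the
appendix.

\begin{theorem}\label{thm:main}
Let $\K$ be a TS with $k\geq1$ Streett pairs and let $\K'$ be a fair ATS. Then
${\fair}\subseteq{\aud}\subseteq{\ex}$, and the following hold.
\begin{compactenum}
\item If $\K'$ has a B\"uchi constraint, then $\aud$ can be computed in time
$O(k\cdot n\cdot n'\cdot(m\cdot n'+n\cdot m'))$.
\item If $\K'$ has a weak constraint, then $\aud$ can be computed in polynomial time.
\item If $\K'$ has a parity constraint with priorities $0,\ldots,d$, then deciding
$w\aud w'$ reduces in polynomial time to a parity game with priorities $0,\ldots,d+1$.
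\item If $\K'$ has a Rabin, Streett or Emerson--Lei constraint, then deciding $w\aud w'$
is in NP, coNP or PSPACE, respectively.
\end{compactenum}
For TS specifications, the pairs with $\whw\aud\whw'$ form a refinement test with these
complexities.
\end{theorem}

\begin{remark}
For $n=n'$ and $m=m'$ the bound in item~1 is $O(k\cdot n^3\cdot m)$. The test is exact
for trace containment in an important case. A fair TS is \emph{history-deterministic}
if some strategy, reading labels one at a time, builds a fair run on every one of its
fair traces~\cite{HP06}. If $\K'$ has this property and
$\emptyset\ne\Tr(\K)\subseteq\Tr(\K')$, that strategy wins the simulation game. So
Theorem~\ref{thm:main} decides containment of a Streett TS in a history-deterministic
TS. For parity specifications this takes quasi-polynomial time, which extends the
result of~\cite{Pra24} from parity to Streett implementations.
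\end{remark}

\section{Limits of Refinement Tests}

We first record the hardness of fair simulation itself. We then prove lower bounds for
all refinement tests, and combine the bounds into a dichotomy.

\subsection{Exact Fair Simulation}

NP-completeness is shown in~\cite{Pra24} for two parity automata. The same forcing idea
applies to the setting of Theorem~\ref{thm:main}(1).

\begin{proposition}\label{prop:exact}
Deciding $\whw\fair\whw'$ for a TS with $k$ Streett pairs and a B\"uchi TS is
NP-complete, where $k$ is part of the input. Under ETH it cannot be done in time
$2^{o(k\log k)}\cdot(n+n')^{O(1)}$. The same holds for co-B\"uchi specifications.
\end{proposition}
\begin{proof}
With one bit that records a mismatch, the simulation game is a Rabin game for player~2.
So the problem is in NP.

For hardness, take a game graph $H$ with a Streett objective for player~1. We may assume
that its initial vertex $v_0$ is in $V_1$. Let $\K$ be the graph $(V,E)$ with these
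pairs, initial state $v_0$, and each state labeled by itself. Put $Z(v)=\set{\Out(v)}$
for $v\in V_1$, and $Z(v)=\set{\set u\mid u\in\Out(v)}$ for $v\in V_2$. The states of
$\K'$ are the pairs $(v,z)$ with $z\in Z(v)\cup\set\top$, labeled by $v$. The initial
state is $(v_0,\Out(v_0))$. For each edge $(v,u)$, the state $(v,z)$ moves to every
$(u,z')$ with $z'\in Z(u)$ if $z\neq\top$ and $u\in z$. Otherwise it moves to
$(u,\top)$. A run is fair if it reaches a $\top$-state. These states cannot be left, so
this is both a B\"uchi and a co-B\"uchi constraint.

If player~2 wins $H$, she matches labels and announces her moves through $z$. If
player~1 always obeys, his run is unfair. If he disobeys, her run is fair. Conversely,
if player~1 wins $H$, he follows his winning strategy and obeys her announcements,
choosing arbitrarily at $V_2$ after a mismatch. His run is fair, while hers is
mismatched or unfair. The number of pairs is unchanged, so Theorem~\ref{thm:games}
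gives both lower bounds.
\qed
\end{proof}

\begin{remark}
This construction also shows that $\aud$ can be strictly larger than $\fair$. Let $H$
have the edges $g\to q\to s$, $s\to s$ and $s\to g$, with $v_0=g$, $V_2=\set s$ and the
pair $(\set q,\set g)$. Every play satisfies the pair, so fair simulation fails. In the
audited game, player~2 opens the pair at $q$ and holds it, announcing the loop at $s$.
After a cancellation she announces $g$ and starts again. Every obedient run of $\Ka$ is
then unfair, so she wins.
\end{remark}

\subsection{Lower Bounds for Every Test}

A lower bound for every test must turn a winning strategy of player~1 into a single
trace. The trace has to defeat all runs of the specification, and it cannot react to
any of them.

\smallskip\noindent{\bf System construction.}
Let $H$ be a game graph with initial vertex $v_0$ and objective $\Psi$ for player~2. The
implementation $\K$ has the state set $E$, each state labeled by itself, an arbitrary
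initial state $e_0$, and no fairness constraint. We say that it \emph{announces} the
edges that it enters. The specification $\K'$ keeps a token on a vertex of $H$. Its
states are the pairs $(e,v)\in E\times V$, labeled by $e$, and it starts at $(e_0,v_0)$.
For each transition of $\K$ from $e$ to $e'=(a,b)$, there are transitions from $(e,v)$ to
$(e',u)$, where
\[
u=v \ \text{ if } a\neq v,\qquad u=b\ \text{ if } a=v\in V_1,\qquad
u\in\Out(v)\ \text{ if } a=v\in V_2 .
\]
In the last two cases the token \emph{moves}. We use two versions of the construction.
\begin{compactitem}
\item In the \emph{ring version} we fix a cyclic order of $V$. There is a transition
from $(a,b)$ to $(a',b')$ in $\K$ iff $a'$ is the vertex after $a$. A run of $\K'$ is
fair if its sequence of token positions satisfies $\Psi$.
\item In the \emph{free version} $\K$ has all transitions. A run of $\K'$ is fair if its
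sequence of token positions satisfies $\Psi$ or is eventually constant.
\end{compactitem}
Call $H$ a \emph{repeated game} if it has no self-loops and every cycle passes through
$v_0$. A \emph{lap} is the part of a play between two consecutive visits to $v_0$. A
\emph{lap strategy} depends only on the history since the last visit to $v_0$.

\begin{lemma}\label{lem:token}
The construction has the following properties.
\begin{compactenum}
\item If player~2 wins $H$, then $\whw\fair\whw'$ in both versions.
\item If player~1 wins $H$ with a memoryless strategy, then
$\Tr(\K)\not\subseteq\Tr(\K')$ in the ring version.
\item If $H$ is a repeated game and player~1 wins it with a lap strategy, then
$\Tr(\K)\not\subseteq\Tr(\K')$ in the free version.
\end{compactenum}
\end{lemma}
\begin{proof}
The moves of the token form a finite or infinite play of $H$. If the play is infinite,
it has the same set $\Inf$ as the sequence of token positions. In the ring version it is
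always infinite.
\begin{enumerate}
\item Player~2 matches labels, and moves the token at $V_2$ by her winning strategy.
Either the play is infinite and satisfies $\Psi$, or we are in the free version and the
token stops. In both cases her run is fair.

\item Let $\alpha$ be the strategy. Take a run of $\K$ that announces $(v,\alpha(v))$
whenever the ring reaches $v\in V_1$. Every run of $\K'$ with the same labels yields a
play consistent with $\alpha$, and is therefore unfair.

\item Let $\alpha$ be the strategy. Sort $V$ topologically, ignoring the edges into
$v_0$. We construct a finite word $z$ of announcements, and maintain a set of
\emph{pending} paths. Initially the only pending path is the single vertex $v_0$. While
some path is pending, take the one, $\pi$, whose end vertex $v$ is latest in the order.
If $v\in V_1$, append $(v,\alpha(\pi))$ to $z$, and replace $\pi$ by its extension by
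$\alpha(\pi)$. If $v\in V_2$, append any edge out of $v$, and replace $\pi$ by all its
extensions by one edge. Extensions that end in $v_0$ are complete laps and are
discarded.

The new end vertices come after $v$, and hence after the ends of all other pending
paths. So pending paths always have distinct end vertices. Only the first announcement
has source $v_0$. The process stops because the tree of laps is finite.

Consider a run of $\K'$ that reads $z$, starting with the token on $v_0$. By induction,
after each letter its moves form either a pending path or a complete lap, consistent
with $\alpha$. Indeed, the letter chosen for $\pi$ moves the token only if the token has
followed $\pi$. At the end of $z$ nothing is pending, so the run has made exactly one
lap.

Hence every run of $\K'$ with labels $e_0z^\omega$ yields an infinite play consistent
with $\alpha$. This play violates $\Psi$. It is not eventually constant, because $H$ has
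no self-loops. So $e_0z^\omega\in\Tr(\K)\setminus\Tr(\K')$.
\qed
\end{enumerate}
\end{proof}

The word $z$ may be exponentially long, but both systems have polynomial size. This lets
us handle objectives for which player~1 needs memory.

\begin{theorem}\label{thm:lower}
Consider implementations without fairness constraints. Every refinement test is at least
as hard as parity games for parity specifications, coNP-hard for Streett
specifications, NP-hard for Rabin specifications, and PSPACE-hard for Emerson--Lei
specifications.
\end{theorem}
\begin{proof}
For a parity or Streett objective $\Psi$ we use the ring version, whose constraint is of
the same kind as $\Psi$. If player~1 wins, he wins with a memoryless strategy. By
Lemma~\ref{lem:token}, every test accepts iff player~2 wins $H$.

For the other two cases we use the free version. Being eventually constant is the Rabin
constraint with the pairs $(\set v,V\setminus\set v)$ for $v\in V$. So $\K'$ has a Rabin
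constraint if $\Psi$ is a Rabin objective, and likewise for Emerson--Lei objectives.

\smallskip\noindent\emph{Rabin specifications.}
Let $\varphi$ be a CNF formula over $x_1,\ldots,x_r$. In each lap player~2 picks one of
the vertices $x_i$ and $\neg x_i$, for $i=1,\ldots,r$ in turn. Then player~1 picks a
clause vertex, and the play returns to $v_0$. The objective $\Psi$ asks for a literal
$\ell$ such that clauses containing $\ell$ are visited infinitely often and $\neg\ell$
is visited finitely often. If $\varphi$ is satisfiable, player~2 wins by repeating a
satisfying assignment. Otherwise player~1 picks, in each lap, a clause falsified by the
assignment of that lap. A lap that visits a clause containing $\ell$ then also visits
$\neg\ell$, so this lap strategy wins. By Lemma~\ref{lem:token}, every test accepts iff
$\varphi$ is satisfiable.

\smallskip\noindent\emph{Emerson--Lei specifications.}
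Take a prenex quantified Boolean formula with variables $x_1,\ldots,x_r$, in the order
of quantification, and matrix $\psi$. In each lap the variables are assigned in order,
the existential ones by player~2 and the universal ones by player~1. Call a variable
\emph{unstable} if both of its literals are visited infinitely often. The objective
$\Psi$ holds if the first unstable variable is universal, or if no variable is unstable
and the limit assignment satisfies $\psi$. This is an Emerson--Lei objective of
polynomial size.

Let the winner of the evaluation game of the formula use the same winning strategy in
every lap. If $x_1,\ldots,x_{i-1}$ are stable and the winner owns $x_i$, then $x_i$ is
stable. So the first unstable variable belongs to the loser. If there is none, the limit
assignment is an outcome of the winning strategy. Thus the same player wins $H$, with a
lap strategy. By Lemma~\ref{lem:token}, every test accepts iff the formula is true.
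\qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(1) does not extend to alternating implementations unless
$\mathrm P=\mathrm{NP}$. View a Streett game as an ATS $\K$ with one label, and let $\K'$
have the same label and no fair run. Then $\whw\fair\whw'$ iff Agent~1 cannot enforce
fairness in $\K$. Any relation that contains $\fair$, and that transfers the ability to
enforce fairness from $\K$ to $\K'$, therefore decides the game.
\end{remark}

\subsection{A Dichotomy}

We finally classify conjunctive notions of fairness, in the manner of Schaefer's
classification of satisfiability problems~\cite{Sch78}.

\begin{definition}[Fairness types]
A \emph{type} of arity $r$ is a non-empty proper subset $T$ of the power set of
$\set{1,\ldots,r}$. A constraint of type $T$ is a tuple $(F_1,\ldots,F_r)$ of sets of
states. A run satisfies it if its \emph{profile}
$\set{i\mid\Inf(\ov w)\cap F_i\ne\emptyset}$ belongs to $T$. For a set $\Gamma$ of types,
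a \emph{$\Gamma$-system} is a TS whose fairness constraint is a finite, possibly empty,
conjunction of constraints with types in $\Gamma$.
\end{definition}

A type $T$ is \emph{union-closed} if $a,b\in T$ implies $a\cup b\in T$. It is
\emph{convex} if $a\subseteq b\subseteq c$ and $a,c\in T$ imply $b\in T$. For example, a
Streett pair has the type $\set{\emptyset,\set2,\set{1,2}}$, which is union-closed and
not convex.

\begin{lemma}\label{lem:types}
Let $T$ be a type of arity $r$.
\begin{compactenum}
\item If $T$ is union-closed, every constraint of type $T$ is equivalent to a Streett
constraint with at most $2^r$ pairs.
\item If $T$ is union-closed and convex, this Streett constraint can be chosen weak.
\item If $T$ is not convex, every Streett pair is equivalent to a constraint of type $T$.
\item If $T$ is not union-closed, then for all sets $A,B$ of states there is a constraint
of type $T$ with the following property. A run that visits $A\cup B$ infinitely often
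satisfies it iff the run does not visit both $A$ and $B$ infinitely often.
\item Either every B\"uchi constraint or every co-B\"uchi constraint is equivalent to a
constraint of type $T$.
\end{compactenum}
\end{lemma}
\begin{proof}
For a constraint $(F_1,\ldots,F_r)$, write $U_a=\bigcup_{i\notin a}F_i$. A run visits
$U_a$ infinitely often iff its profile is not a subset of $a$.
\begin{enumerate}
\item We take one pair for each $a\notin T$. If no member of $T$ is a subset of $a$, take
$(W,U_a)$. Otherwise the union $a^\circ$ of these members is in $T$, so there is
$i\in a\setminus a^\circ$, and we take $(F_i,U_a)$. In both cases the pair fails for the
profile $a$ and holds for every profile in $T$.
\item Let $c\in T$ be the union of all members of $T$. By convexity, a profile is in $T$
iff it is a subset of $c$ and includes a member of $T$. The first condition is the pair
$(U_c,\emptyset)$. The second is the conjunction of the pairs $(W,U_a)$, over all $a$
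that include no member of $T$.
\item Take $a\subset b\subset c$ with $a,c\in T$ and $b\notin T$. Given $(Q,G)$, let $F_i$
be $W$ for $i\in a$, $Q\cup G$ for $i\in b\setminus a$, $G$ for $i\in c\setminus b$, and
empty otherwise. The profile is $b$ if the pair is violated, and it is $a$ or $c$
otherwise.
\item Take $a,b\in T$ with $a\cup b\notin T$. Let $F_i$ be $A$ for $i\in a\setminus b$,
$B$ for $i\in b\setminus a$, $A\cup B$ for $i\in a\cap b$, and empty otherwise. The
profile is $a$, $b$ or $a\cup b$ when only $A$, only $B$, or both are visited infinitely
often.
\item As $T$ is non-empty and proper, there are $a$ and $i\notin a$ such that exactly one
of $a$ and $a\cup\set i$ is in $T$. Given $F$, let $F_i=F$, let $F_l=W$ for $l\in a$, and
let the other sets be empty.
\qed
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:dich}
Fix finite non-empty sets $\Gamma$ and $\Delta$ of types. Consider $\Gamma$-systems as
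implementations and $\Delta$-systems as specifications.
\begin{compactenum}
\item If all types in $\Gamma$ are union-closed, and all types in $\Delta$ are
union-closed and convex, then there is a polynomial-time refinement test. Otherwise every
refinement test is NP-hard or coNP-hard.
\item If all types in $\Gamma\cup\Delta$ are union-closed and convex, then fair
simulation is decidable in polynomial time. Otherwise it is NP-hard or coNP-hard.
\end{compactenum}
\end{theorem}
\begin{proof}
The upper bound in item~1 follows from Lemma~\ref{lem:types}(1,2) and
Theorem~\ref{thm:main}(2). In item~2 the implementation is weak as well, so
${\aud}={\fair}$ by Proposition~\ref{prop:sandwich}.

For the lower bound in item~1, suppose first that some type in $\Delta$ is not convex.
Then $\Delta$-systems express all Streett constraints by Lemma~\ref{lem:types}(3), and
Theorem~\ref{thm:lower} applies.

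Suppose next that some $T\in\Gamma\cup\Delta$ is not union-closed. Let $\varphi$ be a CNF
formula with non-empty clauses, and add the clause $x\vee\neg x$ for each variable $x$.
Arrange the clauses in a cycle. Let $\K_\varphi$ have one state for each occurrence of a
literal, all transitions from each clause to the next, an arbitrary initial state, and
the label $0$ everywhere. For each variable $x$, use Lemma~\ref{lem:types}(4) to forbid
visiting both the occurrences of $x$ and those of $\neg x$ infinitely often. Then
$\K_\varphi$ has a fair run iff $\varphi$ is satisfiable.
\begin{compactitem}
\item If $T\in\Gamma$, take $\K=\K_\varphi$, and a specification without constraints whose
only trace is $01^\omega$. Fair simulation holds if $\varphi$ is unsatisfiable, and
containment fails otherwise. Every test is coNP-hard.
\item If $T\in\Delta$, take $\K'=\K_\varphi$, and an implementation without constraints
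that has one state, labeled $0$. Fair simulation holds if $\varphi$ is satisfiable, and
containment fails otherwise. Every test is NP-hard.
\end{compactitem}

Fair simulation is itself a test. So in item~2 only the case of a non-convex type in
$\Gamma$ remains. By Lemma~\ref{lem:types}(3,5), the systems of
Proposition~\ref{prop:exact} can then be written as a $\Gamma$-system and a
$\Delta$-system, and the problem is NP-hard.
\qed
\end{proof}

\section{Conclusion}
Strong fairness in the implementation makes fair simulation NP-complete, but it does not
make the refinements that fair simulation proves hard to establish. Against B\"uchi
specifications all of them can be proved in time $O(k\cdot n^3\cdot m)$, by one parity
game with three priorities. For parity, Rabin, Streett and Emerson--Lei specifications
the same relation is an optimal refinement test up to polynomial-time reductions. We do
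not know whether the freedom to choose a relation between fair simulation and trace
containment also allows a test faster than $O(n^3\cdot m)$ for sparse B\"uchi systems.

\section*{Technical Details Appendix}

We prove items 2--4 of Theorem~\ref{thm:main}. By Proposition~\ref{prop:game} it suffices
to solve the game $H$ of Section~\ref{sec:aud} with objective $\Phi$. We identify a set
$F'\subseteq W'$ with the set of vertices $\tup{w,w',j}$ such that $w'\in F'$.

\smallskip\noindent{\bf Parity specifications.}
Extend $H$ by a register that stores the least priority of a state of $\K'$ seen at a
vertex $\tup{w,w',j}$ since the previous visit to $N$. A vertex of $N$ gets the stored
value as its priority. The vertices of $C$ get priority~$0$, and $\sink$ gets
priority~$1$. All other vertices get the even number in $\set{d,d+1}$.

A play that reaches $\sink$ is lost by player~2. A play that avoids $\sink$ and satisfies
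(i) or (ii) is won by her. In every other play, the least priority seen infinitely often
is that of the run of $\K'$. So the parity objective agrees with $\Phi$, which proves
item~3.

\smallskip\noindent{\bf Weak specifications.}
Add the trivial B\"uchi set $W'$, and extend $\K'$ by a counter that waits for the
B\"uchi sets in cyclic order. Give priority~$1$ to the states in a co-B\"uchi set,
priority~$2$ to the other states at which the counter completes a cycle, and priority~$3$
to the rest. A run is fair iff its extension satisfies this parity constraint. The
counter is determined by the history, so the winner of the simulation game does not
change. Item~3 now gives a parity game with at most five priorities, which proves item~2.

\smallskip\noindent{\bf Rabin and Emerson--Lei specifications.}
If $\K'$ has a Rabin constraint, then $\Phi$ is the Rabin objective that consists of the
pairs of $\K'$ together with $(C,\emptyset)$ and $(V,N\cup\set\sink)$. If $\K'$ has an
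Emerson--Lei constraint, then $\Phi$ is an Emerson--Lei objective.
Theorem~\ref{thm:games} gives membership in NP and PSPACE, respectively.

\smallskip\noindent{\bf Streett specifications.}
Let $(Q_l',G_l')$ be the pairs of $\K'$. Player~1 wins a play that avoids $\sink$ iff it
visits $C$ finitely often, visits $N$ infinitely often, and violates some pair of $\K'$.
We turn his objective into a Rabin objective.

Add a register that is empty or holds one index $l$. At a vertex in $Q_l'$, player~1 may
overwrite the register with $l$. A visit to $N$ \emph{reports} the content of the
register and empties it. In the new game player~1 wins if he reaches $\sink$, or if some
$l$ is reported infinitely often while $C\cup G_l'$ is visited finitely often. This is a
Rabin objective. It implies his old objective, because $Q_l'$ is visited between any two
reports of $l$.

Conversely, suppose that he follows a winning strategy for the old objective. He orders
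the pairs of $\K'$ by their last grants, as in Lemma~\ref{lem:catch}. He always keeps in
the register the least index among its present content and the pairs now requested.
Consider a resulting play that avoids $\sink$. As in Lemma~\ref{lem:catch}, there is a
violated pair $l^*$ such that, from some time on, the set of pairs before $l^*$ is fixed
and none of them is requested. After one further visit to $N$, the register never holds
one of those pairs. Every later visit to $Q'_{l^*}$ puts $l^*$ in the register, where it
stays until it is reported. So $l^*$ is reported infinitely often, and he wins the new
game.

Hence deciding whether player~1 wins is in NP. By determinacy, deciding $w\aud w'$ is in
coNP. This completes item~4.

\end{document}
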